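\documentclass[a4paper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\eop}{\hspace*{\fill}$\Box$}

\begin{document}

\begin{center}
{\Large\bf Minimax estimation of the cumulants of regression errors,\\[4pt]
with applications to tests of symmetry and normality}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
We study the estimation of the $k$th cumulant of a regression error that is independent of a $d$-dimensional covariate. The regression function is H\"older of order $s$, the covariate density is bounded above and below on a cube, and the error has $2k$ bounded moments. Root-$n$ estimation is possible if and only if $d\le 2ks$. Beyond this threshold and for $s\le1$, the minimax rate depends on the parity of $k$: it is $n^{-2ks/(d+2ks)}$ for even $k$ and $n^{-(2k-1)s/(d+(2k-2)s)}$ for odd $k$. For $s>1$, the rate $n^{-5s/(d+4s)}$ remains minimax for the third cumulant if the covariate density is also H\"older of order $s$. If that density is not assumed smooth, we find the minimax exponent of every even cumulant. As an application, take a covariate density that is H\"older of order $s$, and errors with eight moments and a density of Sobolev smoothness $\beta\ge5$. Symmetry, and normality with unknown variance, then both have the minimax $L_2$ separation rate $n^{-2\beta/(4\beta+1)}+n^{-5s/(d+4s)}$.

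\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)\in[0,1]^d\times\mathbb R$ such that
\begin{equation}
Y=m(X)+\varepsilon ,\label{model}
\end{equation}
where $m$ is an unknown function of smoothness $s$, and $\varepsilon$ is centered and independent of $X$. We want to know how accurately the shape of the error density $f$ can be learned, as measured by its cumulants $\kappa_2,\kappa_3,\dots$. The third and fourth cumulants underlie the usual checks of symmetry and normality, such as that of Jarque and Bera (1987). The third will also turn out to limit every test of these hypotheses.

Samb (2010) asked whether the independence of $X$ and $\varepsilon$ protects inference on $f$ from the curse of dimensionality, with goodness-of-fit and symmetry tests as first motivations. For $s=2$, he showed that a kernel estimator built on residuals keeps the univariate rate when $d\le2$. Other sufficient conditions for residuals to be usable are given by Akritas and Van Keilegom (2001), M\"uller, Schick and Wefelmeyer (2004) and Efromovich (2005). For tests, see Dette, Kusi-Appiah and Neumeyer (2002) and Khmaladze and Koul (2009).

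What happens when the dimension is too large for such conditions is best understood for the variance $\kappa_2$. Wang, Brown, Cai and Levine (2008) treat fixed designs. For random designs and $s\le1$, the rate $n^{-1/2}+n^{-4s/(d+4s)}$ comes from Robins, Li, Tchetgen and van der Vaart (2008) and Shen, Gao, Witten and Han (2020). For $s>1$, $d>4s$ and a design density without smoothness, Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) obtain the rate $n^{-2(s+1)/(d+4)}$. Aronow and Lopatto prove that this exponent is optimal when the error law may vary with the covariate, and point out that their lower bound does not cover independent errors. We know of no minimax rate slower than $n^{-1/2}$ for a cumulant of order three or more in model (\ref{model}).

This paper gives the minimax rate of every cumulant when $s\le1$, with no logarithmic gap, for design densities bounded above and below. Even and odd orders obey different formulas. The main step is the lower bound for odd orders, which uses a regression function with dependent components on a growing number of scales. For $s>1$ we obtain the root-$n$ threshold of every cumulant, the rate of $\kappa_3$ under a smooth design density, and the exponent of every even cumulant under a design density without smoothness. The last result extends the exponent of Aronow and Lopatto to independent normal errors. We then find the separation rates for symmetry and normality when the design density and the alternatives are sufficiently smooth.

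Section 2 defines the estimators and Section 3 lists the assumptions. The results are stated in Section 4, and Section 5 says what remains open. Section 6 contains the proofs, with those of the lemmas deferred to an appendix.

\section{Some estimators of the cumulants of the regression error}

Fix $k\ge2$. We write $|x|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and
$$
p=\lceil s\rceil-1,\qquad s_1=\min(s,1),\qquad j^*=2\lfloor j/2\rfloor .
$$

The natural first attempt uses residuals. Partition $[0,1]^d$ into equal cubes whose side is of order $n^{-1/(2s+d)}$. With half of the sample, fit a least squares polynomial of degree $p$ on each cube. Truncate the fit to $[-L,L]$, where $L$ is the constant of Section 3, and call it $\widehat m_n$.

\begin{prop}\label{naive}
Under Assumptions $(A_1)$--$(A_3)$ below, the $k$th empirical cumulant of the residuals $Y_i-\widehat m_n(X_i)$ of the other half equals $\kappa_k+\OP(n^{-1/2}+n^{-ks/(2s+d)})$.
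\end{prop}

The first-step error enters to the power $k$ because cumulants add over independent summands, a property also exploited by Jin, Mackey and Syrgkanis (2025). The bound is of order $n^{-1/2}$ only for $d\le2(k-1)s$. The next two estimators do better by making the first step so local that it is not even consistent. They use two bandwidths, $H=1/\lfloor n^{1/d}\rfloor$ and $h\le H$.

\medskip\noindent{\it An estimator based on local contrasts.}
The geometry here is that of Aronow and Lopatto (2026) and Dobriban et al.\ (2026). Let $J$ be the dimension of the space of polynomials of degree at most $p$. Fix disjoint closed balls $V_0,\dots,V_J$ in $(0,1)^d$ such that interpolation in this space at any nodes $z_1\in V_1,\dots,z_J\in V_J$ has a unique solution. Draw a Poisson number with mean $n/2$ and keep that many observations. If the number exceeds $n$, or a ratio below is undefined, the estimate is zero.

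Partition $[0,1]^d$ into cubes of side $H$, each containing rescaled copies of the balls. Call a cube {\it usable} if it has exactly one observation in each of $V_1,\dots,V_J$, and exactly two in $V_0$, say $(X,Y)$ and $(X',Y')$ in order of index, with $|X-X'|\le h$. Let $P$ be the polynomial interpolating the responses in $V_1,\dots,V_J$, and set
$$
S=Y-P(X)=\sum_i b_iY_i,\qquad D=S-\bigl(Y'-P(X')\bigr)=\sum_i a_iY_i .
$$
The coefficients $a_i,b_i$ depend only on the design. For $c=(c_2,\dots,c_{j-1})$, define
$$
\Psi_j(c)=\partial_t^{\,j^*}\partial_u^{\,j-j^*}\exp\Bigl\{tD+uS-\sum_{l=2}^{j-1}\frac{c_l}{l!}\sum_i(a_it+b_iu)^l\Bigr\}\Big|_{t=u=0},
\qquad \alpha_j=\sum_i a_i^{j^*}b_i^{j-j^*}.
$$
With sums over the usable cubes, put successively
\begin{equation}
\widehat\kappa_j=\frac{\sum\Psi_j(\widehat\kappa_2,\dots,\widehat\kappa_{j-1})}{\sum\alpha_j},\qquad j=2,\dots,k .\label{hat}
\end{equation}

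\medskip\noindent{\it A kernel estimator.}
Let $K$ be a bounded kernel supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,\lceil2s\rceil$. Write $K_h=h^{-d}K(\cdot/h)$. Fix a nonzero trimming function $\chi\in C_c^\infty((0,1)^d)$. Take $2k+2$ disjoint subsamples of size $n'=\lfloor n/(2k+2)\rfloor$, and compute from the $l$th one
$$
\widehat g_l(x)=\frac1{n'}\sum_iK_H(x-X_i),\qquad \widehat R_l(x,y)=\frac1{n'}\sum_iK_H(x-X_i)(y-Y_i).
$$
Let $P_a=\chi\prod_{l\le a}\widehat R_l\prod_{a<l\le k}\widehat g_l$, and define $P'_b$ in the same way from subsamples $k+1,\dots,2k$. With $i$ and $j$ running over the last two subsamples respectively, set
$$
\widehat S_{ab}=\frac1{n'^2}\sum_{i,j}K_h(X_i-X_j)P_a(X_i,Y_i)P'_b(X_j,Y_j),\qquad a+b\le k .
$$
Let $\Lambda$ be the polynomial that expresses the joint cumulant of the $k$ variables $Z,\dots,Z,Z-Z'$ through the moments $\E Z^aZ'^b$. The estimator is
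\begin{equation}
\widetilde\kappa_k=\Lambda\bigl((\widehat S_{ab}/\widehat S_{00})_{a+b\le k}\bigr).\label{tilde}
\end{equation}
It rests on the cumulant form of the identity of Kotlarski (1967) for repeated measurements.

\section{Assumptions}

Let $[u]_s$ be the largest H\"older seminorm of exponent $s-p$ among the partial derivatives of $u$ of order $p$. Let $\|u\|_s=[u]_s+\max\sup|\partial^\alpha u|$, the maximum being over derivatives of order at most $p$.

\medskip\noindent$\bf(A_1)$ {\it $X$ has a density $g$ on $[0,1]^d$ with $1/L\le g\le L$.}

\smallskip\noindent$\bf(A_2)$ {\it $\|m\|_s\le L$.}

\smallskip\noindent$\bf(A_3)$ {\it $\varepsilon$ is centered, is independent of $X$, has a density $f$, and $\E\varepsilon^{2k}\le L$.}

\smallskip\noindent$\bf(A_4)$ {\it $\|g\|_s\le L$.}

\smallskip\noindent$\bf(A_5)$ {\it The characteristic function $\phi$ of $\varepsilon$ satisfies $\int(1+t^2)^\beta|\phi(t)|^2dt\le L$.}

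\medskip\noindent
We take $L\ge2$ so large that the standard normal law satisfies the bounds in $(A_3)$ and $(A_5)$ strictly. Assumption $(A_5)$ is used only for testing. With $s=2$ and $k=3$, Assumptions $(A_1)$--$(A_4)$ are uniform counterparts of the first four assumptions of Samb (2010).

Let $\mathcal P$ be the class of laws satisfying $(A_1)$--$(A_3)$. Its subclass satisfying $(A_4)$ is $\mathcal P^{\rm sm}$, and its subclass with $g\equiv1$ is $\mathcal P^{\rm u}$. Thus $\mathcal P^{\rm u}\subset\mathcal P^{\rm sm}\subset\mathcal P$.

All $\OP$ and $\oP$ statements are uniform over the class considered, and constants do not depend on $n$. A sequence $v_n$ is a {\it lower rate} over a class if, for some $c>0$,
$$
\liminf_{n\to\infty}\ \inf_{\widehat\kappa}\ \sup\ \Prob\bigl(|\widehat\kappa-\kappa_k|\ge cv_n\bigr)\ge1/4 .
$$
Here the infimum is over all estimators, randomized or not, and the supremum is over the class. It is the {\it minimax rate} if, in addition, some estimator has error $\OP(v_n)$.

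\section{Main results}

\subsection{Rates of convergence}

\begin{thm}\label{upper}
Let $d\ge1$, $s>0$ and $k\ge2$. With the choices of $h$ given in the proof,
\begin{enumerate}
\item over $\mathcal P$, \quad $\widehat\kappa_k-\kappa_k=\OP\bigl(n^{-1/2}+n^{-(ks+k^*s_1)/(d+2k^*s_1)}\bigr)$;
\item over $\mathcal P^{\rm sm}$, \quad $\widetilde\kappa_k-\kappa_k=\OP\bigl(n^{-1/2}+n^{-(k+2)s/(d+4s)}\bigr)$.
\end{enumerate}
\end{thm}

\subsection{Minimax rates and the role of parity}

Define
$$
v_{n,k}=n^{-1/2}+n^{-\frac{(k+k^*)s}{d+2k^*s}}
=n^{-1/2}+\begin{cases}n^{-\frac{2ks}{d+2ks}},&k\text{ even},\\[3pt] n^{-\frac{(2k-1)s}{d+(2k-2)s}},&k\text{ odd}.\end{cases}
$$

\begin{thm}\label{main}
For all $d\ge1$, $s>0$ and $k\ge2$, the sequence $v_{n,k}$ is a lower rate over $\mathcal P^{\rm u}$. Consequently:
\begin{enumerate}
\item If $s\le1$, then $v_{n,k}$ is the minimax rate over each of $\mathcal P^{\rm u}$, $\mathcal P^{\rm sm}$ and $\mathcal P$.
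\item If $k\le3$, then $v_{n,k}$ is the minimax rate over $\mathcal P^{\rm u}$ and $\mathcal P^{\rm sm}$ for every $s>0$.
\item For every $s$ and $k$, and over each of the three classes, $\kappa_k$ can be estimated with error $\OP(n^{-1/2})$ if and only if $d\le2ks$.
\end{enumerate}
\end{thm}

Take for instance $s=2$ and a smooth design density. The third cumulant is then estimable at the parametric rate exactly up to $d=12$, and its minimax rate in higher dimension is $n^{-10/(d+8)}$. For the fourth cumulant the parametric rate holds exactly up to $d=16$.

For $s\le1$ the two formulas arise as follows. About $n^2h^d$ pairs of covariates lie within distance $h$, and the differences of their responses give an even cumulant with bias $h^{ks}$. The odd cumulants of $\varepsilon-\varepsilon'$ vanish. For odd $k$, the estimator (\ref{hat}) therefore adds a third observation at the typical distance $H$, and its bias is $h^{(k-1)s}H^s$.

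This does not explain why the loss is unavoidable, since the joint law of two replicated responses identifies every cumulant. The proof constructs a random $m$ that imitates a change of $\kappa_k$ in single observations and in all pairs whose distance exceeds $6h$. Some triples reveal the imitation, but too few of them occur in the sample.

For $k=2$ the proof uses only normal errors. It thus gives the lower bound for the uniform design conjectured by Shen et al.\ (2020, Remark 3).

\subsection{Even cumulants when the design density is not smooth}

\begin{thm}\label{rough}
Let $k$ be even, $s>1$ and $d>2ks$. For every $\epsilon>0$, the sequence $n^{-k(s+1)/(d+2k)-\epsilon}$ is a lower rate over $\mathcal P$. For $k=2$ this remains true if the errors are known to be normal.
\end{thm}

By Theorem \ref{upper}, the minimax exponent over $\mathcal P$ is therefore $k(s+1)/(d+2k)$ in this range. The proof takes from Aronow and Lopatto (2026) the idea of coupling the design density with cardinal interpolation polynomials, and their reweighting of the prior. Matching conditional cumulants lets us keep the errors independent of the covariate.

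\subsection{Tests of symmetry and normality}

Let $\mathcal F$ be either the set of densities symmetric about zero or the set of centered normal densities. Consider the laws satisfying $(A_1)$--$(A_5)$ with $k=4$, and the problem of testing
$$
f\in\mathcal F\qquad\text{against}\qquad \inf_{f_0\in\mathcal F}\|f-f_0\|_{L_2}\ge\rho .
$$
Let $\mathcal R_n(\rho)$ be the infimum, over all tests, of the sum of the maximal probabilities of the two kinds of error.

\begin{thm}\label{test}
Let $d\ge1$, $s>0$, $\beta\ge5$ and
$$
\rho_n=n^{-2\beta/(4\beta+1)}+n^{-5s/(d+4s)}.
$$
For either choice of $\mathcal F$ and every $\alpha\in(0,1)$, there are $c,C>0$ such that
$$
\limsup_n\mathcal R_n(C\rho_n)\le\alpha,\qquad\liminf_n\mathcal R_n(c\rho_n)\ge1-\alpha .
$$
\end{thm}

The first term is the rate for directly observed errors (Ingster, 1987). It is retained if and only if $d\le(6+5/(2\beta))s$.

\section{Conclusion}

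Independence between the error and the covariate protects the $k$th cumulant from the curse of dimensionality exactly up to $d=2ks$. For $s\le1$ we have found the loss beyond that point, for every $k$. Knowing that the design is uniform does not reduce it.

Some cases with $s>1$ and $d>2ks$ remain open. Our bounds do not match for $k\ge4$ over $\mathcal P^{\rm u}$ and $\mathcal P^{\rm sm}$, or for odd $k$ over $\mathcal P$. Theorem \ref{rough} determines the exponent only, and Theorem \ref{test} does not cover $\beta<5$. All the procedures use the smoothness indices and the bound $L$.

\section{Proofs section}

\subsection*{Intermediate lemmas for the upper bounds}

\begin{lem}\label{pilot}
Over $\mathcal P$, $\int|\widehat m_n-m|^jg=\OP(n^{-js/(2s+d)})$ for $1\le j\le2k$.
\end{lem}

The next lemma is a multivariate form of an observation of Gin\'e and Nickl (2008).

\begin{lem}\label{bilinear}
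For functions $u,v$ on $\mathbb R^d$ supported in $[0,1]^d$,
$$
\Bigl|\iint K_h(x-x')u(x)v(x')\,dx\,dx'-\int uv\Bigr|\le Ch^{2s}[u]_s[v]_s .
$$
\end{lem}

\begin{lem}\label{var}
Over $\mathcal P$, ${\rm Var}(\widehat S_{ab})\le C(n^{-1}+n^{-2}h^{-d})$.
\end{lem}

\subsection*{Intermediate lemmas for the lower bounds}

In the lower bounds, $H$ and $h$ are scales chosen anew in each proof. Put $\bar k=\lceil\max(d/s,2k)\rceil$. Let $\pi$ be the Gauss--Hermite law with $\bar k+1$ atoms, and let $\mathcal G$ be its support. The moments of $\pi$ up to order $\bar k$ are standard normal. Bounded priors with normal moments are also used by Wang et al.\ (2008) and Shen et al.\ (2020).

\begin{lem}\label{prescribe}
Fix $J\ge1$ and $1\le j\le\bar k$. For every sufficiently small symmetric tensor $T$ of order $j$ on $\mathbb R^J$, there is a law $\pi_T$ on $\mathcal G^J$ whose cumulants up to order $\bar k$ are those of $N(0,I_J)$, except that $T$ is added at order $j$. Each $\pi_T(u)$ is a polynomial in $T$, and $\pi_0=\pi^{\otimes J}$.
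\end{lem}

Given $H$, join $i$ and $j$ when $|X_i-X_j|\le6H$, and call the connected components {\it clusters}. Let $\mathbb I$ be the tensor of order $k$ on $\mathbb R^n$ with entries ${\bf1}(i_1=\dots=i_k)$.

\begin{lem}\label{compare}
Let $2n(12H)^d\le e^{-3}$ and $\delta>0$. Let $\Pi_0,\Pi_1$ be priors on $(g,m)$ that give the same law to the design, and under which $g\le2$ and $\sup|m|+\delta^{1/k}\le Cn^{-1/\bar k}$. Suppose that, on a set $E_n$ of designs with probability tending to one, the conditional laws of $V=(m(X_i))_{i\le n}$ given the design satisfy the following.
\begin{itemize}
\item[(a)] Under both priors, the subvectors of $V$ indexed by different clusters are independent. Under $\Pi_0$, $V$ is centered.
\item[(b)] The cumulant tensors of $V$ up to order $\bar k$ agree under the two priors, except at order $k$, where the one under $\Pi_1$ minus the one under $\Pi_0$ is $\delta(\mathbb I+\Xi)$.
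\end{itemize}
Then, for large $n$, there are a normal density $f_0$ and a density $f_1$ satisfying $(A_3)$ and $(A_5)$, with $\kappa_k(f_0)-\kappa_k(f_1)=\delta$, such that the laws of the sample under $(\Pi_0,f_0)$ and $(\Pi_1,f_1)$ are at total variation distance at most
$$
C\delta\bigl(\E[{\bf1}_{E_n}\|\Xi\|^2]\bigr)^{1/2}+o(1).
$$
If $k=2$, $f_1$ can be taken normal. If $k=3$, its $L_2$ distance from every symmetric density is at least $c\delta$.
\end{lem}

Fix a nonnegative $\theta\in C_c^\infty((-1,1)^d)$ with $\sum_{z\in\mathbb Z^d}\theta(\cdot-z)=1$. Fix also $\bar\theta\in C_c^\infty((-3,3)^d)$ with values in $[0,1]$ and equal to one on $[-2,2]^d$. For a nonempty $B\subset[k]=\{1,\dots,k\}$, let $\theta_{B,i}=\theta$ if $i=\min B$, and $\theta_{B,i}=\bar\theta$ otherwise. Define
$$
A_B^r(x_1,\dots,x_k)=\sum_{z\in\mathbb Z^d}\prod_{i\in B}\theta_{B,i}(x_i/r-z),\qquad A^r=A^r_{[k]} .
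$$
This function takes values in $[0,1]$, and
\begin{equation}
A_B^r=1\ \text{ if }\ {\rm diam}\{x_i:i\in B\}\le r,\qquad A_B^r=0\ \text{ if }\ {\rm diam}\{x_i:i\in B\}\ge6r .\label{flat}
\end{equation}
We write Sym for the average over permutations of the $k$ arguments.

\begin{lem}\label{realize}
Let $\emptyset\ne B\subsetneq[k]$, $0<r\le R\le1$ and $\lambda\in\mathbb R$. Put
$$
a=|\lambda|^{1/k}\bigl(r^{|B|}R^{k-|B|}\bigr)^{-s/k}.
$$
There are random functions $m^0,m^1$ on $[0,1]^d$ with $\|m^v\|_s\le Ca$ and $\sup|m^v|\le CaR^s$ for $v=0,1$. Each is a sum of independent terms supported in cubes of side $6R$, and $m^0$ is centered. The joint cumulants of their values agree up to order $\bar k$, except at order $k$, where that of $m^1$ minus that of $m^0$ is $\lambda\,{\rm Sym}(A_B^rA^R)$.
\end{lem}

Taking $B=\{1\}$ and $r=R$ gives the kernel $A^R$ itself.

Finally, let $\mathcal A_q$ be the space of functions $\sum_{l\ge1}c_l\prod_{i\le q}\psi_{li}(y_i)$ of $y_1,\dots,y_q\in(-1,1)^d$, where the $\psi_{li}$ are real, measurable and bounded by one, and $\sum|c_l|<\infty$. Its norm is the infimum of $\sum|c_l|$ over such representations. This norm is submultiplicative and dominates the supremum norm. We set $\mathcal A_0=\mathbb R$.

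\begin{lem}\label{couple}
Fix $J$, $M$ and $c_1\in(0,1)$. There is $c_2>0$ with the following property. For $u\in\mathcal G^J$ and $0\le q\le M$, let $F_q(u;\cdot)\in\mathcal A_q$ be symmetric with norm at most $c_2$, and suppose that $\sum_uF_q(u;\cdot)=0$. Then there are a discrete probability $\mu$ on functions $\gamma$ with $\sup|\gamma-1|\le c_1$, and a Markov kernel $\widetilde\pi(u\mid\gamma)$, such that for all $q\le M$, $u$ and $y$,
$$
\int\widetilde\pi(u\mid\gamma)\prod_{i\le q}\gamma(y_i)\,\mu(d\gamma)=\bigl(\pi_0(u)+F_q(u;y)\bigr)\int\prod_{i\le q}\gamma(y_i)\,\mu(d\gamma).
$$
\end{lem}

\noindent The proofs of the lemmas are in Appendix A.

\subsection*{Proof of Proposition \ref{naive}}

Given the first half of the sample, a residual is the sum of the independent variables $\varepsilon$ and $(m-\widehat m_n)(X)$. Its $k$th cumulant thus differs from $\kappa_k$ by at most $C\int|m-\widehat m_n|^kg$. The empirical moments up to order $k$ have conditional variance $O(1/n)$. Lemma \ref{pilot} completes the proof.\eop

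\subsection*{Proof of Theorem \ref{upper}}

{\it Part 1.} For a small constant $c$, set
$$
\lambda=\max(H^s,n^{-1/(2k)}),\qquad h=cH(n\lambda^{2k})^{-1/(d+2k^*s_1)},\qquad\eta=(h/H)^{s_1}.
$$
Then $\lambda^k\eta^{k^*}$ has the order claimed for the error. The cubes are usable independently, each with probability at least a constant times $(h/H)^d$. By Chebyshev's inequality, their number $N$ satisfies
\begin{equation}
N^{-1/2}=\OP\bigl(n^{-1/2}(h/H)^{-d/2}\bigr)=\OP(\lambda^k\eta^{k^*}).\label{count}
\end{equation}

After rescaling the cube, the Lagrange polynomials and their gradients are uniformly bounded. Hence the coefficients $(a_i,b_i)$ equal $(1,1)$ and $(-1,0)$ at the close pair, and are $(O(h/H),O(1))$ at the nodes. For small $c$ it follows that $\alpha_j\ge1/2$, and that $\sum_ia_i^l=O(\eta)$ for odd $l$.

Let $\E_n$ denote expectation given the design. Both contrasts annihilate polynomials of degree $p$. The Taylor remainder of $m$ on a cube is $O(H^s)$, and its increment between $X$ and $X'$ is $O(H^s\eta)$. Therefore $\E_nS=O(\lambda)$ and $\E_nD=O(\lambda\eta)$.

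We show by induction on $j\le k$ that $\widehat\kappa_j-\kappa_j=\OP(\lambda^j\eta^{j^*})$. For fixed $c=(c_2,\dots,c_{j-1})$, the relation between moments and cumulants gives
\begin{equation}
\E_n\Psi_j(c)=\alpha_j\kappa_j+\partial_t^{\,j^*}\partial_u^{\,j-j^*}\exp\Bigl\{t\E_nD+u\E_nS+\sum_{l=2}^{j-1}\frac{\kappa_l-c_l}{l!}\sum_i(a_it+b_iu)^l\Bigr\}\Big|_{t=u=0}.\label{mean}
\end{equation}
Substitute $c_l=\widehat\kappa_l$ in the right-hand side. By the induction hypothesis, the coefficient of $t^l$ in the exponent is $\OP((\lambda\eta)^l)$. For odd $l\ge3$ this uses $\sum_ia_i^l=O(\eta)$. The coefficient of $t^{l-1}u$ is $\OP((\lambda\eta)^{l-1}\lambda)$. Higher powers of $u$ play no role, since $j-j^*\le1$. The last term of (\ref{mean}) is thus $\OP(\lambda^j\eta^{j^*})$, uniformly over the cubes.

Moreover, $\Psi_j(c)$ is a polynomial in $c$. Its coefficients are conditionally independent across cubes and have bounded conditional variances by $(A_3)$. Hence $N^{-1}\sum(\Psi_j(c)-\E_n\Psi_j(c))=\OP(N^{-1/2})$ uniformly over bounded $c$. Since $\lambda^k\eta^{k^*}\le\lambda^j\eta^{j^*}$, (\ref{count}) completes the induction.

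\medskip\noindent{\it Part 2.} Take $h=H\min\{1,(nH^{2ks})^{-1/(d+4s)}\}$. On a fixed cube inside $(0,1)^d$ whose interior contains the support of $\chi$, define
$$
G=K_H*g,\qquad e=m-K_H*(gm)/G,\qquad w=\chi G^kg .
$$
For large $n$, $(A_1)$, $(A_2)$ and $(A_4)$ give $G\ge1/(2L)$, $\|w\|_s+\|e\|_s\le C$ and $|e|\le CH^s$.

The function $H^{-s}e(H\cdot)$ is bounded and has a bounded seminorm $[\cdot]_s$. By the interpolation inequalities on unit cubes, its norm $\|\cdot\|_s$ is bounded. So is that of $w(H\cdot)$. Multiplying these functions and scaling back yields $[we^a]_s\le CH^{(a-1)s}$ for $0\le a\le k$. Lemma \ref{bilinear} then shows that
\begin{equation}
M_{ab}:=\iint K_h(x-x')(we^a)(x)(we^b)(x')\,dx\,dx'=\int w^2e^{a+b}+O\bigl(H^{(a+b)s}(h/H)^{2s}\bigr).\label{Mab}
\end{equation}
It also gives $M_{00}=\int w^2+O(h^{2s})$, which is bounded away from zero.

Since the subsamples are independent,
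$$
\E\widehat S_{ab}=\iint K_h(x-x')w(x)w(x')\,\E(\varepsilon+e(x))^a\,\E(\varepsilon+e(x'))^b\,dx\,dx' .
$$
Up to degree $k$, the exponential generating series of these numbers is the product of that of the $M_{ab}$ and the moment series of two independent errors. Taking formal logarithms,
$$
\Lambda\bigl((\E\widehat S_{ab}/M_{00})\bigr)=\kappa_k+\Lambda\bigl((M_{ab}/M_{00})\bigr).
$$
The polynomial $\Lambda$ is homogeneous of weight $k$ when the entry $(a,b)$ has weight $a+b$. It vanishes at $(\int w^2e^{a+b}/\int w^2)$, which are the moments of a pair with $Z=Z'$. By (\ref{Mab}), the last term is therefore $O(H^{ks}(h/H)^{2s})$. With Lemma \ref{var},
$$
\widetilde\kappa_k-\kappa_k=\OP\bigl(H^{ks}(h/H)^{2s}+n^{-1/2}+n^{-1}h^{-d/2}\bigr),
$$
and the choice of $h$ gives the result.\eop

\subsection*{Proof of Theorem \ref{main}}

Items 1--3 follow from the lower bound and Theorem \ref{upper}. If the two laws in Lemma \ref{compare} are at total variation distance at most $1/2$, every estimator errs by at least $\delta/2$ with probability at least $1/4$ under one of them. It thus suffices to construct suitable priors.

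Let $g\equiv1$ and define $H$ by $2n(12H)^d=e^{-3}$. If $m=0$ under both priors, then $\Xi=-\mathbb I$ and $\|\Xi\|^2=n$. Taking $\delta=cn^{-1/2}$ shows that $n^{-1/2}$ is a lower rate.

Now let $d>2ks$. Choose an integer $I\to\infty$ and a small $c>0$, and set
$$
h=64^{-I}H\asymp H(nH^{2ks})^{-1/(d+2k^*s)},\qquad\delta=c\,(h^{k^*}H^{k-k^*})^s .
$$
Then $\delta\asymp c\,v_{n,k}$ and $\delta^2n^2h^d\le Cc^2$.

\medskip\noindent{\it Step 1: the kernel.} For even $k$, let $\Gamma=A^h$. For odd $k$, let
$$
r_i=4^ih,\qquad R_i=8^{-i}H\quad(0\le i\le I),\qquad\bar h=R_I=\sqrt{hH},
$$
and define
\begin{equation}
\Gamma=A^{\bar h}\Bigl\{1+\frac12\sum_{\emptyset\ne B\subsetneq[k]}(-1)^{|B|}A_B^h\Bigr\}
-\frac12\sum_{|B|=k-1}\ \sum_{i=0}^{I-1}\bigl(A_B^{r_{i+1}}-A_B^{r_i}\bigr)\bigl(A^{R_i}-A^{\bar h}\bigr).\label{Gamma}
\end{equation}
For odd $k$ we have $\sum_{\emptyset\ne B\subsetneq[k]}(-1)^{|B|}=0$. Hence, by (\ref{flat}), $\Gamma(x,\dots,x)=1$ in both cases.

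\medskip\noindent{\it Step 2: the priors.} For even $k$, apply Lemma \ref{realize} to $\delta A^h$. The resulting functions satisfy $\|m^v\|_s\le Cc^{1/k}$.

For odd $k$, expand (\ref{Gamma}) as a combination of kernels $A_B^rA^R$ with bounded coefficients. The kernel $A^{\bar h}$ and the kernels $A_B^hA^{\bar h}$ with $|B|\le k-2$ have
$$
r^{|B|}R^{k-|B|}\ge h^{k-2}\bar h^2=h^{k-1}H .
$$
The kernels $A_B^hA^{\bar h}$ with $|B|=k-1$ violate this inequality, and the double sum in (\ref{Gamma}) is there to cancel them. By telescoping, the terms belonging to such a $B$ add up to
$$
\frac12A_B^{r_I}A^{R_I}-\frac12\sum_{i=0}^{I-1}\bigl(A_B^{r_{i+1}}-A_B^{r_i}\bigr)A^{R_i}.
$$
Since $k\ge3$, we have $r_i^{k-1}R_i\ge2^ih^{k-1}H$.

Apply Lemma \ref{realize} to each term of $\delta\Gamma$ in this form, and add the resulting functions, taken independent. The sums satisfy
$$
\|m^v\|_s\le Cc^{1/k}\sum_{i\ge0}2^{-is/k}\le L,\qquad\sup|m^v|\le CH^s,
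$$
if $c$ is small. For both parities, let $\Pi_v$ be the law of $m^v$. Conditions (a) and (b) of Lemma \ref{compare} hold for every design. The tensor $\Xi$ has a zero diagonal, and its other entries are ${\rm Sym}\,\Gamma(X_{i_1},\dots,X_{i_k})$.

\medskip\noindent{\it Step 3: the size of $\Xi$.} We claim that $\E\|\Xi\|^2\le Cn^2h^d$. Symmetrization does not increase the norm. It is therefore enough to show that
\begin{equation}
n^q\int\Gamma(x_{\sigma(1)},\dots,x_{\sigma(k)})^2\,dx_1\cdots dx_q\le Cn^2h^d\label{volume}
\end{equation}
for each $q\ge2$ and each surjection $\sigma:[k]\to[q]$. For even $k$, the left side is at most $Cn^qh^{d(q-1)}$, which suffices. Let $k$ be odd.

Suppose that $q=2$. If $|x_1-x_2|\ge6h$, then $A_B^h$ equals one when $\sigma$ is constant on $B$, and zero otherwise. The nonempty subsets of each of the two level sets of $\sigma$ contribute $-1$ to the alternating sum. So the braces in (\ref{Gamma}) vanish.

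Every term of the double sum also vanishes when $q=2$, whatever $x_1$ and $x_2$. Indeed, its first factor is nonzero only if $\sigma$ takes both values on $B$ and $|x_1-x_2|<6r_I$. For large $n$ we have $6r_I\le\bar h$, and the second factor is then $1-1=0$. Thus $\Gamma$ is bounded and supported in $\{|x_1-x_2|\le6h\}$, which proves (\ref{volume}) for $q=2$.

Suppose that $q\ge3$, and recall that $nH^d\le1$. The first term of (\ref{Gamma}) is bounded and supported where all points lie within $6\bar h$ of one another. Its contribution to (\ref{volume}) is at most
$$
Cn^q\bar h^{d(q-1)}\le Cn^3(hH)^d\le Cn^2h^d .
$$
The term $(B,i)$ of the double sum is nonzero only if two distinct variables lie within $6r_{i+1}$ and all lie within $6R_i$. Its contribution is at most
$$
Cn^qr_i^dR_i^{d(q-2)}\le Cn^3(r_iR_i)^d\le C2^{-id}n^2h^d .
$$
Minkowski's inequality now gives (\ref{volume}).

By Lemma \ref{compare}, the total variation distance is at most $Cc+o(1)$. It can be made as small as we wish through the choice of $c$.\eop

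\subsection*{Proof of Theorem \ref{rough}}

Fix $\epsilon_0>0$ with $2ks(1+\epsilon_0)<d$, and an integer $M>1/\epsilon_0$. Let
$$
H=n^{-(1+\epsilon_0)/d},\qquad N=2^I\asymp(nH^{2ks})^{1/(d+2k)},
$$
where $I\asymp\log n$ is an integer. For $z\in\mathbb Z^d$, the {\it block} $z$ is the set of $x$ with $x/H-z\in(-1,1)^d$. We keep only the blocks that meet $[0,1]^d$. Let $E_n$ be the event that no block contains more than $M$ covariates. If $g\le2$, its complement has probability at most $Cn(nH^d)^M\to0$.

\medskip\noindent{\it Step 1: interpolation tensors.} Identify polynomials of degree at most $M-1$ with their coefficient vectors in a space $\mathbb R^J$. Choose a nonnegative $\psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ with $\sum_{a\ge0}\psi(2^at)=1$ for $0<|t|\le2$. For $y=(y_1,\dots,y_q)$ with $y_i\in(-1,1)^d$ and $q\le M$, put
$$
\ell_i(\cdot)=\prod_{j\ne i}\frac{\langle\,\cdot-y_j,\ y_i-y_j\rangle}{\|y_i-y_j\|^2},\qquad
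w_i=\sum_{\sum_ja_j\le I}\ \prod_{j\ne i}\psi\bigl(2^{a_j}(y_i-y_j)\bigr),\qquad
T_q(y)=\sum_{i\le q}w_i\,\ell_i^{\otimes k}.
$$
The sum defining $w_i$ is over nonnegative integers $(a_j)_{j\ne i}$, and terms with $w_i=0$ are omitted from $T_q$. We have $\ell_i(y_j)={\bf1}(i=j)$ and $0\le w_i\le1$. Moreover, $w_i=1$ unless $\prod_{j\ne i}\|y_i-y_j\|\le C/N$.

For a multi-index $\alpha$ of order $k$, the function $\psi(2^at)t^\alpha/\|t\|^{2k}$ equals $2^{ak}\psi_\alpha(2^at)$, where $\psi_\alpha$ is a fixed smooth function with compact support. Expand it in a Fourier series with a fixed large period. The absolute values of the coefficients sum to at most $C2^{ak}$. As a function of $t=y_i-y_j$, it therefore has norm at most $C2^{ak}$ in $\mathcal A_q$.

An entry of $T_q$ is a sum of $O(I^M)$ products of such functions, with $\sum_ja_j\le I$, multiplied by fixed polynomials in the $y_j$. Its norm in $\mathcal A_q$ is thus at most $CN^kI^M$. Put $\eta=cN^{-k}I^{-M}$ and
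$$
F_q(u;y)=\pi_{\eta T_q(y)}(u)-\pi_0(u).
$$
By Lemma \ref{prescribe}, $F_q$ is a polynomial without constant term in the entries of $\eta T_q$. It is symmetric in $y$ and sums to zero over $u$. Choose $c_1$ so that $(1\pm c_1)^{2^d}\in[2^{-1/2},2^{1/2}]$. For small $c$, Lemma \ref{couple} then provides $\mu$ and $\widetilde\pi$.

\medskip\noindent{\it Step 2: the priors.} Let $\vartheta=\theta/(\sum_z\theta(\cdot-z)^k)^{1/k}$, so that $\sum_z\vartheta(\cdot-z)^k=1$. Given a pair $(\gamma_z,u_z)$ for each block, extend $\gamma_z$ by one outside $(-1,1)^d$, view $u_z$ as a polynomial, and set
$$
g_0(x)=\prod_z\gamma_z(x/H-z),\qquad g=\frac{g_0}{\int_{[0,1]^d}g_0},\qquad m(x)=c'H^s\sum_z(\vartheta u_z)(x/H-z).
$$
Then $1/2\le g\le2$, and $\|m\|_s\le L$ for small $c'$.

Draw the pairs independently, from $\mu(d\gamma)\pi_0(u)$ for $v=0$ and from $\mu(d\gamma)\widetilde\pi(u\mid\gamma)$ for $v=1$. Let $\Pi_v$ be this law reweighted in proportion to $(\int g_0)^n$.

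The weight cancels the normalization of $g$ in the likelihood of the design, leaving $\prod_z\prod_i\gamma_z(X_i/H-z)$. The design therefore has the same law under both priors, and the $u_z$ are independent given the design. Let $y$ be the rescaled covariates in block $z$, and $q$ their number. On $E_n$, Lemma \ref{couple} shows that the conditional law of $u_z$ is $\pi_0$ under $\Pi_0$ and $\pi_{\eta T_q(y)}$ under $\Pi_1$.

\medskip\noindent{\it Step 3: comparison.} Conditions (a) and (b) of Lemma \ref{compare} hold with $\delta=(c'H^s)^k\eta$. Since $\ell_i(y_j)={\bf1}(i=j)$, the tensor $\Xi$ is diagonal. Its $i$th entry is
$$
\sum_z\vartheta(X_i/H-z)^k(w_{z,i}-1)\in[-1,0],
$$
where $w_{z,i}$ is the weight of observation $i$ in block $z$. This entry is nonzero only if, for some $2\le q\le M$, there are $q-1$ other covariates within $2H$ of $X_i$ such that $\prod_j(\|X_i-X_j\|/H)\le C/N$.

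A dyadic decomposition shows that $\{t\in([-2,2]^d)^{q-1}:\prod_j\|t_j\|\le C/N\}$ has volume $O(N^{-d}I^M)$. As $nH^d\le1$,
$$
\delta^2\,\E[{\bf1}_{E_n}\|\Xi\|^2]\le CH^{2ks}N^{-2k}I^{-2M}\cdot nN^{-d}I^M=O(I^{-M})\to0 .
$$
So $\delta\asymp I^{-M}n^{-k(s+s\epsilon_0+1)/(d+2k)}$ is a lower rate. It remains to take $\epsilon_0$ small.\eop

\subsection*{Proof of Theorem \ref{test}}

{\it Lower bound.} Centered normal densities are symmetric. It is thus enough to use a normal null and alternatives that are far from all symmetric densities. If $d>6s$, the proof of Theorem \ref{main} with $k=3$ gives such alternatives at distance $cn^{-5s/(d+4s)}$, with a total variation distance that is small when $c$ is small. Their eighth moments tend to the standard normal one, as the proof of Lemma \ref{compare} shows. If $d\le6s$, the first term of $\rho_n$ dominates.

For the first term we use Ingster's construction, with $m=0$ and $g\equiv1$. Let $f_*$ be the standard normal density. Take a nonzero $\psi\in C_c^\infty((0,1))$ with $\int\psi=\int y\psi(y)\,dy=0$, and an integer $1/b\asymp n^{2/(4\beta+1)}$. For independent random signs $\sigma_j$, let
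$$
f=f_*+ab^\beta\sum_{0\le j<1/b}\sigma_j\psi(\cdot/b-j).
$$
For small $a$ these densities satisfy $(A_3)$ and $(A_5)$. The perturbation is supported in $[0,1]$, so their distance from the symmetric densities is $ab^\beta\|\psi\|_{L_2}/\sqrt2$. The likelihood ratio of the mixture has second moment $\E(1+\sum_j\sigma_j\sigma'_jv_j)^n$, where $\sigma'$ is an independent copy of $\sigma$ and $0\le v_j\le Ca^2b^{2\beta+1}$. This is at most $\exp(Ca^4n^2b^{4\beta+1})$, which is close to one for small $a$.

\medskip\noindent{\it Upper bound.} Split the sample into four equal parts. From the first, compute $\widehat m_n$, $\widetilde\kappa_3$ and $\widetilde\kappa_4$. Given this part, let $\zeta(t)$ and $\lambda_j$ be the characteristic function and the cumulants of $e(X)$, where $e=m-\widehat m_n$.

The empirical cumulants of the residuals in the second part satisfy $\widehat c_j=\kappa_j+\lambda_j+\OP(n^{-1/2})$ for $j\le4$, with $\kappa_1=0$. Put $\widehat\lambda_1=\widehat c_1$, and $\widehat\lambda_j=\widehat c_j-\widetilde\kappa_j$ for $j=3,4$. By Theorem \ref{upper}, these three estimators have error $\OP(\rho_n)$. We do not estimate $\lambda_2$, because adding independent normal noise preserves both null hypotheses. Define
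$$
T=\rho_n^{-1/\beta},\qquad W(t)=\exp\Bigl\{-\sum_{j\in\{1,3,4\}}\widehat\lambda_j(it)^j/j!\Bigr\}.
$$

Lemma \ref{pilot} gives $\int|e|^5g=\oP(\rho_n)$, and $\rho_nT^5\le1$ since $\beta\ge5$. Uniformly on $[-T,T]$ we thus have $\zeta=1+\oP(1)$ and $\lambda_2t^2=\oP(1)$. Where $|\zeta|\ge1/2$, the fifth derivative of $\log\zeta$ is bounded by $C\int|e|^5g$. Taylor's formula gives
$$
W(t)\zeta(t)=\exp\{-\lambda_2t^2/2+\xi(t)\},\qquad|\xi(t)|\le\OP(\rho_n)(1+|t|)^4+\oP(\rho_n)|t|^5 .
$$
In particular, $\xi=\oP(1)$ and $W=1+\oP(1)$ uniformly on $[-T,T]$.

Let $\widehat\phi$ be the empirical characteristic function of the residuals in the third part. Define
$$
\begin{array}{lll}
\widehat D={\rm Im}(W\widehat\phi),&\Delta={\rm Im}\,\phi,&\text{for symmetry},\\[2pt]
\widehat D=W\widehat\phi-\exp(-\widehat c_2t^2/2),\quad&\Delta=\phi-\exp(-\kappa_2t^2/2),\quad&\text{for normality}.
\end{array}
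$$
Define $\widehat D'$ likewise from the fourth part. Assumption $(A_5)$ bounds $f$, and hence keeps $\kappa_2$ away from zero. Let $\bar D$ be the mean of $\widehat D$ given the first two parts. The expansion above and $(A_5)$ show that, in $L_2[-T,T]$,
$$
\bigl\|\bar D-\exp(-\lambda_2t^2/2)\Delta\bigr\|=\OP(\rho_n).
$$
Under the null, $\Delta=0$. Under an alternative at distance $\rho$, the norm of $\Delta$ in $L_2(\mathbb R)$ is at least $\sqrt{2\pi}\rho$, and its norm outside $[-T,T]$ is $O(\rho_n)$. So $\|\bar D\|=\OP(\rho_n)$ in the first case, and $\|\bar D\|\ge\rho-\OP(\rho_n)$ in the second.

Let $U={\rm Re}\int_{-T}^T\widehat D\,\overline{\widehat D'}$, whose conditional mean is $\|\bar D\|^2$. View the complex space $L_2[-T,T]$ as a real Hilbert space, and let $Z,Z'$ be independent residuals. When $|W|\le2$, the squared Hilbert--Schmidt norm of the covariance operator of $W(t)\exp(itZ)$ is at most
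$$
\E\Bigl|\int_{-T}^T|W(t)|^2\exp(it(Z-Z'))\,dt\Bigr|^2\le16\int_{-T}^T\!\int_{-T}^T|\phi(t-t')|^2\,dt\,dt'\le CT .
$$
Taking imaginary parts is an orthogonal projection and does not increase this norm. Since $\sqrt T/n\le\rho_n^2$, the conditional variance of $U$ is at most
$$
C\bigl(T/n^2+\|\bar D\|^2\sqrt T/n\bigr)\le C\bigl(\rho_n^4+\rho_n^2\|\bar D\|^2\bigr).
$$
Reject when $U>C_1\rho_n^2$. By Chebyshev's inequality, the asymptotic level is at most $\alpha/2$ for large $C_1$. The probability of an error of the second kind is then asymptotically at most $\alpha/2$ when $\rho/\rho_n$ is a large enough constant.\eop

\section*{Appendix A: Proofs of the intermediate lemmas}

\subsection*{Proof of Lemma \ref{pilot}}

Let $b$ be the side of the cubes, so that $nb^d$ grows like a power of $n$. By $(A_1)$ and Bernstein's inequality, the following holds with probability tending to one. Every cube contains between $cnb^d$ and $Cnb^d$ covariates, and the empirical Gram matrix of its rescaled monomials has eigenvalues bounded away from zero.

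On this event the fit at $x$ is linear in the responses, has weights $O(1/(nb^d))$, and reproduces polynomials of degree $p$. Its conditional bias is therefore $O(b^s)$. By the Marcinkiewicz--Zygmund inequality, its conditional central moment of order $2k$ is $O((nb^d)^{-k})=O(b^{2ks})$. Truncation can only reduce the error. Integrate over $x$ and apply Markov's inequality.\eop

\subsection*{Proof of Lemma \ref{bilinear}}

The finite difference of $u$ of order $p+1$ and step $t$ has $L_2$ norm at most $C[u]_s|t|^s$. Take steps of length $1/R$ along the coordinate axes. Plancherel's formula then gives, for the Fourier transform of $u$ and every $R>0$,
$$
\int_{R\le|\omega|\le2R}|\widehat u(\omega)|^2d\omega\le C[u]_s^2R^{-2s}.
$$
The same holds for $v$. Also, $|1-\widehat K(h\omega)|\le C\min(1,|h\omega|^{\lceil2s\rceil+1})$. Write the difference in the lemma as a Fourier integral, apply the Cauchy--Schwarz inequality on each dyadic shell, and sum.\eop

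\subsection*{Proof of Lemma \ref{var}}

The statistic $\widehat S_{ab}$ is the average of a kernel $\Phi$ that takes one observation from each of the $2k+2$ subsamples. Hoeffding's decomposition gives
$$
{\rm Var}(\widehat S_{ab})\le\sum_{B\ne\emptyset}n'^{-|B|}\,\E\Phi_B^2,
$$
where $\Phi_B$ is the conditional mean of $\Phi$ given the arguments in $B$.

The kernel vanishes unless the last two covariates are within $h$ of each other and all are within $3H$. It is bounded by $Ch^{-d}H^{-2kd}\prod_l(1+|\varepsilon_l|)^k$. Integrating out the other arguments and using $(A_1)$ and $(A_3)$, we get $\E\Phi_B^2\le Ch^{-d}H^{-d(|B|-2)}$ if $B$ contains both of the last two arguments. Otherwise $\E\Phi_B^2\le CH^{-d(|B|-1)}$. The result follows from $nH^d\asymp1$.\eop

\subsection*{Proof of Lemma \ref{prescribe}}

The monomials of degree at most $\bar k$ are linearly independent on $\mathcal G^J$. They therefore have a dual family of signed measures $\nu_\alpha$ on $\mathcal G^J$. Let $M_\alpha(T)$ be the moments that correspond to the prescribed cumulants. They are polynomials in $T$. The measure
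$$
\pi_T=\pi^{\otimes J}+\sum_\alpha\bigl(M_\alpha(T)-M_\alpha(0)\bigr)\nu_\alpha
$$
has mass one and has these moments. It is positive for small $T$.\eop

\subsection*{Proof of Lemma \ref{compare}}

We use the standard moment bound for normal mixtures; see for example Cai and Low (2011). Let $Z$ be a standard normal vector. Let $U^0$ be centered with $\|U^0\|\le1$, and let $U^1$ be bounded, or normal with small covariance. The density of $Z+U^v$ with respect to the law of $Z$ is $q_v(y)=\E\exp(\langle y,U^v\rangle-\|U^v\|^2/2)$. Jensen's inequality gives $q_0\ge e^{-1/2}$. Also $\E[q_v(Z)q_{v'}(Z)]=\E\exp\langle U^v,\widetilde U^{v'}\rangle$, where $\widetilde U^{v'}$ is an independent copy of $U^{v'}$. Expanding the exponential,
\begin{equation}
\chi^2(Z+U^1,Z+U^0)\le e^{1/2}\sum_{j\ge1}\frac{\|\E(U^1)^{\otimes j}-\E(U^0)^{\otimes j}\|^2}{j!}.\tag{A.1}\label{chi}
\end{equation}

Take a small constant $c_0>0$ and define $\tau$ by $c_0\tau^k=\delta$. Under hypothesis $v$, let the errors be $Z_i+\tau u_i$, where the $u_i$ are independent with the law $\pi_{-vc_0}$ of Lemma \ref{prescribe} for $J=1$ and $j=k$. The $k$th cumulants of the two error laws differ by $\delta$. All their moments tend to the standard normal ones, and their characteristic functions are bounded by $e^{-t^2/2}$. So $(A_3)$ and $(A_5)$ hold for large $n$.

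Given a design in $E_n$, the vector of responses is $Z+U^v$ with $U^v=V+\tau u$. The cumulants of $U^1$ and $U^0$ agree up to order $\bar k$, except for a difference $\delta\Xi$ at order $k$.

Let $l=\lceil\log n\rceil$. Counting spanning trees, the probability that some cluster has at least $l$ points is at most
$$
\binom nl\,l^{\,l-2}\bigl(2(12H)^d\bigr)^{l-1}\le ne^{3-2l}\to0 .
$$
Outside this event, the restriction of $U^v$ to a cluster has norm at most $\varrho=C\sqrt{\log n}\,n^{-1/\bar k}$. Its cumulant tensors up to order $\bar k$ then have bounded norms. By the moment--cumulant formula, the moment tensors of order $j\le\bar k$ differ by at most $C\delta\|\Xi'\|$, where $\Xi'$ is the restriction of $\Xi$ to the cluster. Those of order $j>\bar k$ differ by at most $2\varrho^j$.

The Kullback--Leibler divergence is at most the $\chi^2$ divergence, and it adds over the clusters by (a). By (\ref{chi}), the conditional divergence for the whole sample is therefore at most $C\delta^2\|\Xi\|^2+Cn\varrho^{2\bar k}$, and $n\varrho^{2\bar k}\to0$. Pinsker's inequality and averaging over the design give the stated bound.

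Under hypothesis 0, the moments of $\tau u_i$ up to order $\bar k$ are normal. By (\ref{chi}), replacing $\tau u_i$ by a normal variable with the same variance costs a divergence $O(\tau^{2\bar k})=O(n^{-2})$ per observation. We may thus take $f_0$ normal. For $k=2$ the same applies to $f_1$.

Finally, for $k=3$ the characteristic function of $f_1$ is $\exp\{-(1+\tau^2)t^2/2+i\delta t^3/6+o(\delta)\}$, uniformly on $[1,2]$. Its imaginary part is of exact order $\delta$ there, and Plancherel's formula gives the last claim.\eop

\subsection*{Proof of Lemma \ref{realize}}

By Lemma \ref{prescribe}, there is $c_0>0$ with the following property. For $1\le j\le k$ and $t\in\mathcal G\cup\{0,\pm1\}$, some law $Q^j_t$ on $\mathcal G^j$ has cumulant generating function
$$
\tfrac12\|\xi\|^2+c_0t\,\xi_1\cdots\xi_j+O(\|\xi\|^{\bar k+1}).
$$
Set $e_{z,i}(x)=\theta_{[k],i}(x/R-z)$, and $e_{z,w,i}(x)=e_{z,i}(x)\,\theta_{B,i}(x/r-w)$ for $i\in B$. Only finitely many of these functions are nonzero on $[0,1]^d$, and
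$$
A_B^rA^R=\sum_z\ \prod_{i\notin B}e_{z,i}(x_i)\sum_w\ \prod_{i\in B}e_{z,w,i}(x_i).
$$

Independently for each $z$, draw $((u_{z,i})_{i\notin B},t_z)$ from $Q^{k-|B|+1}_{v\,{\rm sign}\lambda}$. Given these variables, draw the vectors $(u_{z,w,i})_{i\in B}$ from $Q^{|B|}_{t_z}$, independently over $z$ and $w$. With $a'=a(k!\,c_0^2)^{-1/k}$, define $m^v=\sum_zm_z$, where
$$
m_z=a'R^s\sum_{i\notin B}u_{z,i}e_{z,i}+a'r^s\sum_w\sum_{i\in B}u_{z,w,i}e_{z,w,i}.
$$
The coefficients are bounded, the supports have bounded overlap, and $r\le R$. This gives the bounds on $m^v$. The $m_z$ are independent, are supported in cubes of side $6R$, and are centered when $v=0$.

Fix finitely many points $x_l$ and write $\xi(e)=\sum_l\xi_le(x_l)$. Conditionally on the first draw, the cumulant generating function of $(m_z(x_l))_l$ is
$$
a'R^s\sum_{i\notin B}u_{z,i}\,\xi(e_{z,i})+t_z\,c_0(a'r^s)^{|B|}\sum_w\prod_{i\in B}\xi(e_{z,w,i})+P_z(\xi)+O(\|\xi\|^{\bar k+1}),
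$$
where $P_z$ is a deterministic quadratic form that does not depend on $v$. Exponentiate, average over the first draw and take the logarithm. The results for $v=1$ and $v=0$ differ by
$$
c_0^2\,{\rm sign}(\lambda)\,a'^k\bigl(r^{|B|}R^{k-|B|}\bigr)^s\prod_{i\notin B}\xi(e_{z,i})\sum_w\prod_{i\in B}\xi(e_{z,w,i})+O(\|\xi\|^{\bar k+1}).
$$
The main term is homogeneous of degree $k$, and its constant factor is $\lambda/k!$. Summing over $z$ proves the lemma.\eop

\subsection*{Proof of Lemma \ref{couple}}

We first show that any symmetric functions $G_q\in\mathcal A_q$, $0\le q\le M$, can be represented simultaneously as
$$
G_q(y)=\int\prod_{i\le q}\gamma(y_i)\,\nu(d\gamma).
$$
Here $\nu$ is a discrete signed measure on $\{\sup|\gamma-1|\le c_1\}$ whose total variation is at most $C$ times the largest of the norms of the $G_q$.

By linearity, symmetrization and polarization, it suffices to treat the case where one $G_q$ equals $\prod_i\psi(y_i)$ with $|\psi|\le1$ and the others vanish. The functions $(1+a)^ib^j$ with $i+j\le M$ are linearly independent on $[-c_1/2,c_1/2]^2$. So some finitely supported signed measure on this square integrates them to ${\bf1}(i=0,\,j=q)$. Its image under $(a,b)\mapsto1+a+b\psi$ is the required $\nu$.

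Now let $\mu_0$ be the point mass at $\gamma\equiv1$. Given a positive discrete measure $\mu_j$, let $\nu_{j,u}$ represent the functions
$$
F_q(u;y)\int\prod_{i\le q}\gamma(y_i)\,\mu_j(d\gamma),\qquad0\le q\le M .
$$
Their norms are at most $2^Mc_2$ times the mass of $\mu_j$. Since $\sum_uF_q=0$, we can arrange that $\sum_u\nu_{j,u}=0$ by redefining one of the measures as minus the sum of the others. Put $\mu_{j+1}=\sum_u|\nu_{j,u}|/\pi_0(u)$. For small $c_2$, its mass is at most half that of $\mu_j$.

The series $\mu=\sum_j\mu_j$ and $\nu_u=\sum_j\nu_{j,u}$ therefore converge, with $|\nu_u|\le\pi_0(u)\mu$ and $\sum_u\nu_u=0$. Hence $\widetilde\pi(u\mid\gamma)=\pi_0(u)+(d\nu_u/d\mu)(\gamma)$ is a Markov kernel, and it satisfies the required identity. The identity is preserved when $\mu$ is normalized to mass one.\eop

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
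\item Akritas, M. G. and Van Keilegom, I. (2001). Non-parametric estimation of the residual distribution. {\it Scand. J. Statist.} 28, 549--567.
\item Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\it Ann. Statist.} 39, 1012--1041.
\item Dette, H., Kusi-Appiah, S. and Neumeyer, N. (2002). Testing symmetry in nonparametric regression models. {\it J. Nonparametr. Stat.} 14, 477--494.
\item Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.
\item Efromovich, S. (2005). Estimation of the density of regression errors. {\it Ann. Statist.} 33, 2194--2227.
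\item Gin\'e, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. {\it Bernoulli} 14, 47--61.
\item Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. {\it Theory Probab. Appl.} 31, 333--337.
\item Jarque, C. M. and Bera, A. K. (1987). A test for normality of observations and regression residuals. {\it Internat. Statist. Rev.} 55, 163--172.
\item Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. Preprint.
\item Khmaladze, E. V. and Koul, H. L. (2009). Goodness-of-fit problem for errors in nonparametric regression: distribution free approach. {\it Ann. Statist.} 37, 3165--3185.
\item Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. {\it Pacific J. Math.} 20, 69--76.
\item M\"uller, U. U., Schick, A. and Wefelmeyer, W. (2004). Estimating linear functionals of the error distribution in nonparametric regression. {\it J. Statist. Plann. Inference} 119, 75--93.
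\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. {\it IMS Collections} 2, 335--421.
\item Samb, R. (2010). Nonparametric kernel estimation of the probability density function of regression errors using estimated residuals. arXiv:1010.0439.
\item Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. {\it Ann. Statist.} 48, 3589--3618.
\item Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. {\it Ann. Statist.} 36, 646--664.
\end{list}

\end{document}
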